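# $C_p$-TYPE CRITERION FOR QUANTILE REGRESSION: A CORRECTION AND A SHORT PROOF OF OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Takanashi (2018, Proposition 17) states that his Mallows-type criterion $QC_p$ for quantile regression is asymptotically optimal. That statement is false as printed. We give an example which meets all of its assumptions and in which $QC_p$ asymptotically selects the worst candidate. The cause is a weighted sum of squared errors that depends on the model but is discarded as a constant. We give a short proof of the uniform expansion that the original argument aims at, and deduce optimality once this term is removed. For the model families described in that paper, subtracting $\sigma^2$ times the sum of the weights restores the stated conclusion under the original assumptions.

**Key words:** Quantile regression, model selection, weighted squared error, asymptotic optimality, counterexample.

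**JEL Classification Number:** C52.

## 1. INTRODUCTION

We re-examine the main result of Takanashi (2018), cited below as [T]. That paper adapts the $C_p$ of Mallows (1973) to quantile regression. Its loss is the weighted squared error of Angrist, Chernozhukov and Fernández-Val (2006), and its Proposition 17 asserts that the resulting criterion is asymptotically optimal in the sense of Li (1987).

The proposition cannot be proved as printed. The decomposition in [T, Section A.2.1] contains the term $N(h)=\|\mathbf e-m\|^2_{W(h)}$, which is dropped on the ground that the *unweighted* sum of squared errors is the same for every model $h$. But the weights vary with $h$, and $N(h)$ can reverse the ranking of the models. The rest of that proof is in effect about $QC_p-N$.

We prove that $QC_p-N$ is asymptotically optimal. So is $QC_p$ itself when all models share the same weights, and so is a corrected criterion that does not involve the unobserved errors. For the model families described in [T], we need only the assumptions used there. For arbitrary families we add a moment condition, and the corrected criterion requires some further regularity of the errors.

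The argument in [T] treats the limits (A.9)–(A.16) separately, using a martingale moment inequality, Whittle's inequality and variance formulas for $U$-statistics. We know of no other proof. Ours uses one projection, one bound on an expectation and one union bound. The projection device is standard in Gaussian model selection; see Birgé and Massart (2001) and, for the form used here, Giraud (2021, Chapter 2). The union bound follows Li (1987). A correction for model-dependent weights appears already in the robust $C_p$ of Ronchetti and Staudte (1994).

Section 2 sets out the problem, Section 3 states the optimality result, and Section 4 gives the counterexample. Proofs are collected in the Appendix.

## 2. THE MODEL SELECTION PROBLEM AND ITS ASSUMPTIONS

### 2.1. *Framework and Loss Function*

Fix $\tau\in(0,1)$, and let $\varphi(z)=\tau-\mathbf 1(z\le0)$ and $\rho(z)=z\varphi(z)$. The letter $C$ denotes constants that do not depend on $n$ or on the model.

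ASSUMPTION 1. *The pairs $(\mathbf x_i,e_i)$ are i.i.d. and $y_i=q_i+e_i$, where $q_i=\sum_{j\ge1}\beta_jx_{ji}$ converges in mean square. The error $e_i$ is independent of $\mathbf x_i$, has $\tau$-quantile zero, and has a bounded density $f$.*

A model $h$ is a set of $|h|$ regressors, and $H_n$ is a family of subsets of $\{1,\dots,p_n\}$. Model $h$ has design matrix $X(h)$ with rows $\mathbf x_i'(h)$, and pseudo-true coefficient $\boldsymbol\beta^*(h)$. Its estimator $\hat{\boldsymbol\beta}(h)$ minimizes $\sum_i\rho(y_i-\mathbf x_i'(h)\boldsymbol\beta)$. Put

$$\hat{\mathbf q}(h)=X(h)\hat{\boldsymbol\beta}(h),\qquad \boldsymbol\Delta(h)=\mathbf q-X(h)\boldsymbol\beta^*(h),\qquad \mathbf D(h)=X(h)\big(\hat{\boldsymbol\beta}(h)-\boldsymbol\beta^*(h)\big).$$

The weights of [T] are

$$w_i(h)=\omega(\Delta_i(h)),\qquad \omega(t)=\int_0^1(1-u)f(ut)\,du. \tag{2.1}$$

Except where we invoke (2.1), $w_i(h)$ may be any function of $\mathbf x_i$ and $h$ with $0\le w_i(h)\le C$. With $W(h)=\operatorname{diag}(w_i(h))$ and $\|\mathbf v\|_W^2=\mathbf v'W\mathbf v$, the loss is

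$$L_n(h)=\frac1n\|\mathbf q-\hat{\mathbf q}(h)\|^2_{W(h)}.$$

A selection rule $\hat h$ is *asymptotically optimal* if $L_n(\hat h)/\min_{h\in H_n}L_n(h)\xrightarrow{p}1$.

We omit the argument $h$ when no confusion can arise, and the index $i$ for a generic observation. Write

$$\varphi_i=\varphi(e_i+\Delta_i),\quad J=\mathbb E[f(\Delta)\mathbf x(h)\mathbf x'(h)],\quad k_i=\mathbf x_i'(h)J^{-1}\mathbf x_i(h),\quad \psi_i=w_i\Delta_i^2 .$$

### 2.2. *Assumptions*

The following conditions are imposed for all large $n$ and all $h\in H_n$.

ASSUMPTION 2 ([T, Assumptions 10–12]). *The matrix $J$ is nonsingular, $\mathbb E[\mathbf x(h)\varphi(e+\Delta)]=0$, and*

$$\hat{\boldsymbol\beta}-\boldsymbol\beta^*=\frac1{2n}J^{-1}\sum_{j=1}^n\varphi_j\mathbf x_j(h)+RE,\qquad \mathbb E\|X(h)RE\|^2\le C .$$

ASSUMPTION 3 ([T, (3.4)–(3.7)]). *We have $\mathbb Ek\le C$, $\mathbb Ee^2<\infty$, $\mathbb E\Delta^2\le C$, and*

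$$\sum_{h\in H_n}\frac1{\mathbb E\|\boldsymbol\Delta\|_W^2+\mathbb E\|\mathbf D\|_W^2}\to0. \tag{2.2}$$

We have made two conventions of [T] explicit. Boundedness of $f$ is used in its footnote 3 to bound the weights, and its suprema over $h$ are used as bounds uniform in $n$ in Sections A.2.3 and A.2.5. Together they bound the dimension of the models:

$$|h|=\operatorname{tr}(J^{-1}J)=\mathbb E[f(\Delta)k]\le C. \tag{2.3}$$

Call $H_n$ *standard* if $p_n$ is bounded or if $H_n$ always contains the full model $\{1,\dots,p_n\}$. The family of all subsets defined in [T, Section 2.2] is standard, as are the families of its Examples 5 and 6. To treat arbitrary families as well, we use the following condition.

CONDITION 4. *We have $\mathbb E[wk^2]\le Cn$ and $\mathbb E\psi\le C\,\mathbb E[\psi\wedge1]$.*

LEMMA 5. *Under Assumptions 1–3, a standard family involves only finitely many models as $n$ varies, and it satisfies Condition 4.*

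Bounds of both kinds are used in [T] without being assumed. Its Section A.2.3 needs a second moment involving $k$. Its Section A.2.8 uses a variance bound which gives $\mathbb E\psi^2\le C\,\mathbb E\psi$. This implies the second half of Condition 4, because $(\mathbb E\psi)^2\le\mathbb E[\psi\wedge1]\,\mathbb E[\psi+\psi^2]$ by the Cauchy–Schwarz inequality.

## 3. MODEL SELECTION CRITERION

### 3.1. *The Criterion and Its Correction*

Let $m=\mathbb Ee$ and $\sigma^2=\operatorname{Var}e$. The criterion of [T] is

$$QC_p(h)=\|\mathbf y-\hat{\mathbf q}-m\|_W^2+\frac1n\sum_{i=1}^nw_i\,\rho\big(y_i-\mathbf x_i'(h)\boldsymbol\beta^*\big)\,k_i .$$

As in its Proposition 17, population quantities are treated as known. Define

$$N(h)=\|\mathbf e-m\|^2_{W(h)},\qquad QC_p^\circ(h)=QC_p(h)-\sigma^2\operatorname{tr}W(h).$$

The correction $\sigma^2\operatorname{tr}W(h)$ is the expectation of $N(h)$ given the regressors.

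### 3.2. *Asymptotic Optimality*

PROPOSITION 6. *Let Assumptions 1–3 hold. Suppose that $H_n$ is standard or, more generally, that Condition 4 holds. Then*

$$\max_{h\in H_n}\left|\frac{QC_p(h)-N(h)}{nL_n(h)}-1\right|\xrightarrow{p}0. \tag{3.1}$$

*Moreover, any minimizer over $H_n$ of each of the following criteria is asymptotically optimal:*

*(i) $QC_p-N$;*

*(ii) $QC_p$, if the weights do not depend on $h$;*

*(iii) $QC_p^\circ$, if $H_n$ is standard;*

*(iv) $QC_p^\circ$, if the weights are (2.1), $\mathbb Ee^4<\infty$, $f(0)>0$ and $|f(t)-f(0)|\le C|t|$ for all $t$.*

Part (i) is the statement that the appendix of [T] addresses, and part (ii) is the case in which dropping $N$ is legitimate. Part (iii) has the hypotheses, the loss and the conclusion of [T, Proposition 17], with $QC_p^\circ$ in place of $QC_p$.

### 3.3. *Remark on Growing Dimension*

By (2.3), the assumptions of [T] allow the number of candidates to grow, but not their dimension. The proof of (3.1) does extend to growing dimension. Put $\kappa_h=1+\mathbb Ek$, and replace the bounds on $\mathbb Ek$, $\mathbb E\|X(h)RE\|^2$ and $\mathbb E[wk^2]/n$ by the requirement that the last two are at most $C\kappa_h^2$. Section A.2.3 then gives $\mathbb EV\le C\kappa_h^2$, and the union bound in Section A.2.4 gives (3.1) whenever $\sum_h\kappa_h^2/(n\mathbb E[\psi\wedge1])\to0$.

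## 4. A COUNTEREXAMPLE FOR THE UNCORRECTED CRITERION

Take $\tau=1/2$, the triangular density $f(t)=(1-|t|)_+$, and the weights (2.1). Let $Z$ be independent of $e$ with $P(Z=j)=2^{-j}$ for $j\ge1$, and set

$$x_j=\mathbf 1(Z=j),\qquad \beta_j=b=1/18\quad\text{for all }j .$$

Fix $d\ge2$ and integers $p_n$ with $d\le p_n\le\log_2n$ for large $n$. Let $H_n$ consist of the nonempty subsets of $\{1,\dots,p_n\}$ with at most $d$ elements.

PROPOSITION 7. *This design satisfies Assumptions 1–3 and Condition 4, but any minimizer $\hat h$ of $QC_p$ satisfies*

$$\frac{L_n(\hat h)}{\min_{h\in H_n}L_n(h)}=2^d(1-2^{-p_n})+o_p(1).$$

For $p_n=d$, the family consists of all nonempty subsets of $d$ regressors, as in [T, Example 5], and the ratio tends to $2^d-1$. For $p_n\to\infty$ it tends to $2^d$. Thus [T, Proposition 17] fails in both cases, and the limit can be arbitrarily large. A badly fitting model gives small weights to the noise, and $QC_p$ rewards it for doing so. The corrected criterion is optimal in this design by Proposition 6(iv).

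## APPENDIX

## A. PROOFS

Throughout, $\boldsymbol\varepsilon=\mathbf e-m$, and $\mathbf G=\mathbf D-X(h)RE$ is the linear part of the estimation error:

$$G_i=\frac1{2n}\sum_{j=1}^n\varphi_jk_{ij},\qquad k_{ij}=\mathbf x_i'(h)J^{-1}\mathbf x_j(h).$$

Given observation $i$, the terms with $j\ne i$ are independent with mean zero, because $\mathbb E[\mathbf x(h)\varphi(e+\Delta)]=0$.

### A.1. *Proof of Lemma 5*

By (2.3), $p_n$ is bounded for a standard family, so only finitely many models occur. It therefore suffices to check Condition 4 for a single model that occurs for infinitely many $n$.

We have $\mathbb E\psi\le C\,\mathbb E\Delta^2<\infty$, and $\mathbb E[\psi\wedge1]=0$ only if $\mathbb E\psi=0$. This gives the second inequality.

For the first, fix an $n$ at which Assumption 2 applies, and let $c=\min(\tau,1-\tau)$. Since $c|z|\le\rho(z)\le|z|$, the definition of $\hat{\boldsymbol\beta}$ gives $c\|\mathbf y-\hat{\mathbf q}\|_1\le\|\mathbf e+\boldsymbol\Delta\|_1$. Hence $\|\mathbf D\|\le(1+1/c)\|\mathbf e+\boldsymbol\Delta\|_1$. So $\mathbf D$ is square integrable, and therefore so are $\mathbf G$ and $\mathbb E[G_1\mid\mathbf x_1,e_1]=\varphi_1k_1/(2n)$. As $|\varphi_1|\ge c$, we obtain $\mathbb Ek^2<\infty$. □

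### A.2. *Proof of Proposition 6*

#### A.2.1. *Proof Strategy*

By Lemma 5 we may assume Condition 4. For each model let

$$\ell=nL_n=\|\boldsymbol\Delta-\mathbf D\|_W^2,\qquad B=\|\boldsymbol\Delta\|_W^2,\qquad a=n\,\mathbb E[\psi\wedge1].$$

Let $\Pi$ be the orthogonal projection onto the column space of $W^{1/2}[\mathbf q,\ X(h)]$. It depends only on the regressors and has rank at most $|h|+1$. We control every error term by the single variable

$$V=\|\Pi W^{1/2}\boldsymbol\varepsilon\|^2+\|\mathbf D\|_W^2+\frac1{n^2}\sum_iw_ik_i^2+\frac1n\sum_iw_i|e_i|k_i .$$

We show that $V$ has bounded mean, and is therefore uniformly small compared with $B$.

#### A.2.2. *A Deterministic Bound*

Expanding the square in $QC_p$ gives

$$QC_p-N-\ell=2\big\langle W^{1/2}\boldsymbol\varepsilon,\ W^{1/2}(\mathbf q-\hat{\mathbf q})\big\rangle+\frac1n\sum_iw_i\,\rho(e_i+\Delta_i)\,k_i .$$

Whatever the value of $\hat{\boldsymbol\beta}$, the vector $W^{1/2}(\mathbf q-\hat{\mathbf q})$ lies in the range of $\Pi$. The first term is thus at most $2\sqrt{V\ell}$ in absolute value. The second lies between $0$ and $V+\sqrt{VB}$, by $\rho(e_i+\Delta_i)\le|e_i|+|\Delta_i|$ and the Cauchy–Schwarz inequality. Using also the triangle inequality, we obtain

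$$\sqrt B\le\sqrt\ell+\sqrt V,\qquad |QC_p-N-\ell|\le3\sqrt{V\ell}+2V. \tag{A.1}$$

#### A.2.3. *The Mean of $V$ Is Bounded*

The first term of $V$ has mean $\sigma^2\mathbb E\operatorname{tr}(\Pi W)\le C(|h|+1)$, which is bounded by (2.3). The third and fourth have means $\mathbb E[wk^2]/n\le C$ and $\mathbb E|e|\,\mathbb E[wk]\le C$.

For the second term, $|\varphi_j|\le1$ and $k_{ij}^2\le k_ik_j$ give $4n^2\,\mathbb E[G_i^2\mid\mathbf x_i,e_i]\le k_i^2+nk_i\,\mathbb Ek$. Hence

$$4\,\mathbb E\|\mathbf G\|_W^2\le\mathbb E[wk^2]/n+\mathbb E[wk]\,\mathbb Ek. \tag{A.2}$$

Since $\mathbf D=\mathbf G+X(h)RE$, Assumption 2 now gives $\mathbb E\|\mathbf D\|_W^2\le C$. Thus $\mathbb EV\le C$.

#### A.2.4. *Proof of (3.1), (i) and (ii)*

By Condition 4 and the bound just proved, the denominator in (2.2) is at most $C(a+1)$. So $\sum_h1/(a+1)\to0$. This forces $\min_ha\to\infty$, and hence $\sum_h1/a\to0$.

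We have $B\ge\sum_i(\psi_i\wedge1)$, and this sum has mean $a$ and variance at most $a$. Fix $\delta\in(0,1/2]$. By the inequalities of Chebyshev and Markov,

$$P\Big(B<\frac a2\ \text{ or }\ V>\frac{\delta^2a}2\ \text{ for some }h\in H_n\Big)\le\Big(4+\frac C{\delta^2}\Big)\sum_{h\in H_n}\frac1a\to0 .$$

Outside this event, $V\le\delta^2B$ for all $h$. Then (A.1) gives $\ell\ge B/4$, so $V\le4\delta^2\ell$, and

$$\ell\ge a/8,\qquad |QC_p-N-\ell|\le10\,\delta\,\ell\qquad\text{for all }h\in H_n. \tag{A.3}$$

This proves (3.1).

Suppose a criterion equals $c_n+\ell(h)(1+\eta_h)$, where $c_n$ does not depend on $h$ and $\eta=\max_h|\eta_h|<1$. Then its minimizer satisfies $1\le\ell(\hat h)/\min_h\ell(h)\le(1+\eta)/(1-\eta)$. Taking $c_n=0$ proves (i), and taking $c_n=N$ proves (ii). □

#### A.2.5. *Proof of (iii) and (iv)*

Put $\xi_i=\varepsilon_i^2-\sigma^2$, so that $QC_p^\circ=QC_p-N+\sum_iw_i\xi_i$. By (A.3) and the preceding paragraph, it suffices to find $c_n$ not depending on $h$ such that

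$$\max_{h\in H_n}\frac1a\Big|\sum_iw_i\xi_i-c_n\Big|\xrightarrow{p}0 .$$

In case (iii) only finitely many models occur, and $\min_ha\to\infty$. Hence $\min_ha\ge n/C$ for large $n$. The law of large numbers gives the claim with $c_n=0$.

In case (iv) we have $|\omega(t)-\omega(0)|\le C(|t|\wedge1)$. The function $t^2\omega(t)=\int_0^t(t-s)f(s)\,ds$ is asymptotic to $f(0)t^2/2$ at the origin, and does not decrease as $t$ moves away from the origin. Therefore $(w-\omega(0))^2\le C(\psi\wedge1)$. With $c_n=\omega(0)\sum_i\xi_i$, the difference $\sum_iw_i\xi_i-c_n$ has mean zero and variance at most $Ca$. The probability that it exceeds $\delta a$ in absolute value for some $h$ is at most $C\delta^{-2}\sum_h1/a\to0$. □

### A.3. *Proof of Proposition 7*

#### A.3.1. *Verification of the Assumptions*

Assumption 1 holds with $q=b$, $m=0$ and $\sigma^2=1/6$. For $|t|\le1$ we have $\omega(t)=1/2-|t|/6$. Every coordinate of $\boldsymbol\beta^*(h)$ equals $b$, the orthogonality condition holds, and

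$$\Delta=b\,\mathbf 1(Z\notin h),\qquad J=\operatorname{diag}(2^{-j})_{j\in h},\qquad k=2^Z\,\mathbf 1(Z\in h).$$

Hence $\mathbb Ek=|h|\le d$, $\mathbb Ek^2\le2n$ and $\psi\le1$, which gives Condition 4.

Let $s_h=P(Z\notin h)$. Its minimum over $H_n$ is $2^{-d}$ and its maximum is $1-2^{-p_n}$. Since $\mathbb EB=ns_hb^2\omega(b)$ and $|H_n|\le(\log_2n)^d=o(n)$, Assumption 3 holds.

It remains to bound the remainder in Assumption 2. The regressors have disjoint supports, so $\|\mathbf D\|^2=\sum_{j\in h}n_jM_j^2$, where $M_j$ is a sample median of the $n_j$ errors with $Z_i=j$. Empty cells contribute zero.

The inequality of Hoeffding (1963) says that the mean of $r$ independent variables with values in $[0,1]$ exceeds its expectation by $u$ or more with probability at most $\exp(-2ru^2)$. If $M_j>t$, at least half of the errors in the cell exceed $t$, while $P(e>t)\le1/2-t/2$ for $0\le t\le1$. By symmetry, and because $|M_j|\le1$,

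$$P(|M_j|>t\mid n_j)\le2\exp(-n_jt^2/2)\qquad\text{for all }t\ge0 .$$

Integration gives $\mathbb E[n_jM_j^2]\le4$, so $\mathbb E\|\mathbf D\|^2\le4d$. Inequality (A.2), whose proof does not involve the remainder, gives $4\,\mathbb E\|\mathbf G\|^2\le2+d^2$ when applied with unit weights. Thus $X(h)RE=\mathbf D-\mathbf G$ has bounded second moment, and Assumption 2 holds.

#### A.3.2. *The Selected Model*

Both $B/n$ and $N/n$ are averages of uniformly bounded i.i.d. variables, and $|H_n|=o(n)$. By Chebyshev's inequality and a union bound, they differ from their means by $o_p(1)$ uniformly in $h$. Also $\mathbb E\max_h\|\mathbf D\|^2/n\le4d|H_n|/n\to0$. Hence, uniformly in $h$,

$$L_n(h)=s_h\Big(\frac{b^2}2-\frac{b^3}6\Big)+o_p(1),\qquad \frac{N(h)}n=\frac1{12}-s_h\frac b{36}+o_p(1).$$

Our choice of $b$ makes $b^2/2=b/36$. By (3.1), again uniformly in $h$,

$$\frac{QC_p(h)}n=\frac1{12}-s_h\frac{b^3}6+o_p(1).$$

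The limiting loss increases with $s_h$, while the limiting criterion decreases with it. Therefore $s_{\hat h}=1-2^{-p_n}+o_p(1)$, whereas the smallest loss is asymptotically attained at $s_h=2^{-d}$. Dividing the two losses proves the proposition. □
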